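# Explicit Look Ahead Bound and Weak Type Inequality for Singular Potentials of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a countable Markov chain with an excessive measure, we study potentials $\sum K_nP^nf$ with summable weights on the stopping region of the infinity-step Look Ahead rule, for the gain $|f|$ and a constant cost. The region need not be closed. The best constant over all chains in each convex integral inequality on this region is identified with an explicit quantity on the integers. It follows that weights which act boundedly on some $\ell^p(\mathbb Z)$, $1<p<\infty$, and satisfy Hörmander's condition are of weak type $(1,1)$, uniformly over all positive contractions of $L^1$ and $L^\infty$. We also obtain weak type $(1,1)$ for the oscillation of their ergodic averages and, for strongly continuous semigroups of such contractions, for imaginary powers and the Poisson square function. Neither reversibility nor any estimate of the transition kernel is assumed.

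**Keywords**—Optimal stopping problem, Look Ahead rule, Markov potential theory, Singular integral, Weak type inequality.

## 1. INTRODUCTION AND SUMMARY

Let $P$ be a substochastic matrix on a countable set $S$, and let $\mu$ be an excessive measure; that is, $0<\mu(x)<\infty$ and $\mu P\le\mu$. We call $(P,\mu)$ a *chain* and denote its path by $\{X_n\}$. Fix a real function $f\in L^1(\mu)$ and a number $\lambda>0$. An observer earns $|f|(X_n)$ and pays $\lambda$ in each period, until he stops or the chain is killed. His best gain from continuing for at least one and at most $k$ periods is given by

$$d_k=|f|-\lambda+P(d_{k-1})^+,\qquad k\ge1,\qquad d_0=0, \tag{1.1}$$

where $a^\pm=\max(\pm a,0)$. The stopping regions of the $k$-Step Look Ahead ($k$-SLA) rule and of the infinity-SLA rule, and the continuation region of the latter, are

$$B^k=\{x\in S;\ d_k(x)\le0\},\qquad B^*=\bigcap_{k\ge1}B^k,\qquad C^*=S\setminus B^*. \tag{1.2}$$

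Yasuda [1] used this sequence, with $P\varphi-\varphi$ in place of $|f|-\lambda$, to express values of stopping problems and of Dynkin's game by the potential operator $\mathbb N=\sum P^n$. He assumed that the stopping region is closed, as in the monotone case of [2]. Closedness is a strong tool. If $B^1$ is closed, then $P^nf=P^n(f\mathbf 1_{B^1})$ on $B^1$, so on the stopping region $f$ acts as a function bounded by $\lambda$.

We ask how much of this remains for an arbitrary chain. Let $Y$ be a Banach space and let $K_n\in Y$, $n\ge0$. The weighted potential is

$$\mathbb N_Kf=\sum_{n\ge0}K_nP^nf. \tag{1.3}$$

We assume $\sum\|K_n\|<\infty$ throughout, but seek bounds independent of this sum, so that singular weights of size $1/n$ are reached by approximation. The choices $Y=\ell^\infty$ and $Y=\ell^2$ give maximal functions and square functions.

The question is tied to an endpoint problem of Markov potential theory. For the averages $A_n=n^{-1}\sum_{l<n}P^l$, Hopf [3] proved the weak type $(1,1)$ inequality

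$$\mu\Big\{\sup_nA_n|f|>\lambda\Big\}\le\frac{\|f\|_1}{\lambda}. \tag{1.4}$$

Operators which depend on cancellation, such as square functions and imaginary powers, have a general theory in $L^p$, $1<p<\infty$. It is due to Stein [4], Coifman, Rochberg and Weiss [5], Cowling [6], Le Merdy and Xu [7], and others. That theory passes to a larger space and returns by a conditional expectation, which is not bounded on weak $L^1$.

For $p=1$, the results known to us require more structure. They assume a measure preserving transformation [8–10], kernel bounds on a doubling space [11,12], or an explicit kernel such as that of the finite dimensional Ornstein–Uhlenbeck process [13]. The obstacle is real: by Example 3.4, a weak type bound for the shift does not in general pass to chains.

We show that the Look Ahead region $C^*$ serves as the exceptional set of a Calderón–Zygmund theory for every chain. Section 2 determines the exact constant in convex inequalities for $\mathbb N_Kf$ on $B^*$. In Section 3, we deduce

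$$\mu\{\|\mathbb N_Kf\|>\alpha\}\le\frac{4(p+2)M+8H}{\alpha}\,\|f\|_1, \tag{1.5}$$

where $M$ is the norm of the weights on $\ell^p(\mathbb Z)$, $1<p<\infty$, and $H$ is their Hörmander constant. Section 4 treats the oscillation of the averages $A_nf$ without Hörmander's condition. Section 5 treats strongly continuous semigroups of positive contractions of $L^1$ and $L^\infty$. It gives weak type $(1,1)$ for multipliers satisfying Mihlin's condition on the right half-plane, including imaginary powers and the Poisson square function.

Several ingredients are borrowed. Lemmas 2.1 and 2.2 are the filling scheme of Chacon and Ornstein [14] and Rost [15], written in terms of (1.1). The averaging along paths is Calderón's [9], and delays on sets of small measure are in the spirit of Ornstein's example [16]. The smoothing in Section 3 is related to arguments of [8,11]. Ouyang, Spector and Stockdale [17] used a stationary obstacle problem in place of the Calderón–Zygmund decomposition for the Euclidean Riesz transform. Our proof uses the whole sequence $\{d_k\}$, which records the times at which mass is stopped.

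## 2. EXPLICIT BOUND UNDER THE INFINITY-SLA RULE

Each $d_k$ is finite, since $d_k^+\le\sum_{n<k}P^n|f|$ and $P$ is a contraction of $L^1(\mu)$. By induction, $-\lambda\le d_1\le d_2\le\cdots$. Define the nonnegative functions

$$r_n=d_{n+1}^+-d_n^+\quad(n\ge0),\qquad h_0=\lambda-d_1^-,\qquad h_n=d_n^--d_{n+1}^-\quad(n\ge1). \tag{2.1}$$

LEMMA 2.1.

(1) *$r_0+h_0=|f|$, and $r_n+h_n=Pr_{n-1}$ for $n\ge1$.*

(2) *$r_n=0$ on $B^{n+1}$. Also $\sum_nh_n\le\lambda$, with equality on $C^*$.*

(3) *$\sum_n\|h_n\|_1\le\|f\|_1$ and $\mu(C^*)\le\|f\|_1/\lambda$.*

PROOF.

(1) We have $r_0+h_0=d_1+\lambda$, and $r_n+h_n=d_{n+1}-d_n=P(d_n^+-d_{n-1}^+)$ for $n\ge1$.

(2) Use $r_n\le d_{n+1}^+$ and $\sum_{m\le n}h_m=\lambda-d_{n+1}^-$.

(3) By (1), $\|r_n\|_1+\sum_{m\le n}\|h_m\|_1$ is nonincreasing in $n$ and starts at $\|f\|_1$. The bound for $\mu(C^*)$ follows from (2). ∎

The next formula takes the place of closedness.

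LEMMA 2.2. *There are real functions $g_m$ with $|g_m|\le h_m$ such that, for every $n\ge0$,*

$$P^nf(x)=\sum_{m=0}^nP^{n-m}g_m(x),\qquad x\in B^{n+1}. \tag{2.2}$$

PROOF. With the convention $0/0=0$, put

$$f_0=f,\qquad g_n=\frac{h_n}{r_n+h_n}f_n,\qquad f_{n+1}=P(f_n-g_n).$$

Induction and Lemma 2.1(1) give $|f_n|\le r_n+h_n$. Hence $|g_n|\le h_n$ and $|f_n-g_n|\le r_n$. A second induction gives

$$P^nf=(f_n-g_n)+\sum_{m=0}^nP^{n-m}g_m.$$

The first term vanishes on $B^{n+1}$. ∎

Thus, seen from $B^*$, the function $f$ is a function bounded by $\lambda$ whose pieces are released after different delays. We describe the same situation on the integers. A *schedule* $\sigma$ consists of a finite nonempty set $I\subset\mathbb Z$ and, for each $i\in I$, an integer $t_i\ge i$ and a sign $\varepsilon_i=\pm1$. Write $m_i=t_i-i$ for the delay, and put

$$G_\sigma(y)=\sum_{i\in I,\ i\ge y}\varepsilon_iK_{t_i-y},\qquad y\in\mathbb Z. \tag{2.3}$$

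THEOREM 2.3. *Let $\Phi:Y\to[0,\infty)$ be continuous and convex, with $\Phi(0)=0$. Then*

$$\sup\ \frac{\lambda}{\|f\|_1}\sum_{x\in B^*}\Phi\Big(\frac{\mathbb N_Kf(x)}{\lambda}\Big)\mu(x)
=\sup_\sigma\ \frac1{|I|}\sum_{y\in\mathbb Z}\Phi(G_\sigma(y)), \tag{2.4}$$

*where the left supremum is over all chains, all nonzero real $f\in L^1(\mu)$ and all $\lambda>0$.*

PROOF. By scaling, take $\lambda=1$. Denote the right side by $\Gamma$. The first three steps prove the upper bound, for which we may assume $\Gamma<\infty$.

(1) Let $\gamma_m(i)$, $m\ge0$, $0\le i<N$, be real numbers with $\sum_m|\gamma_m(i)|\le1$. We claim that

$$\sum_{y=0}^{N-1}\Phi\Big(\sum_{i=y}^{N-1}\sum_mK_{m+i-y}\gamma_m(i)\Big)\le\Gamma\sum_{i=0}^{N-1}\sum_m|\gamma_m(i)|. \tag{2.5}$$

Choose a schedule at random, independently for each $i$. With probability $|\gamma_m(i)|$, put $i$ in $I$ with delay $m$ and the sign of $\gamma_m(i)$. With the remaining probability, omit $i$. If $I$ is empty, set $G_\sigma=0$. The argument of $\Phi$ in (2.5) is the mean of $G_\sigma(y)$, and the double sum on the right is the mean of $|I|$. Jensen's inequality proves the claim.

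(2) Enlarge the state space to $S\times\mathbb Z$, identifying $S$ with $S\times\{0\}$. On $S$, the chain moves by $P$, but goes from $(x,0)$ to $(x,1)$ instead of being killed. For $l\ne0$, it goes from $(x,l)$ to $(x,l+1)$. The new matrix $\hat P$ is stochastic and has the invariant measure

$$\hat\mu(x,l)=\begin{cases}(\mu-\mu P)(x),&l<0,\\ \mu(x),&l=0,\\ \mu(x)(1-P1(x)),&l>0.\end{cases}$$

Extend each $g_m$ by zero. Then $\hat P^jg_m=P^jg_m$ on $S$.

(3) Put $F_l=\sum_{j<l}\sum_mK_{m+j}\hat P^jg_m$. By Lemma 2.1(2), we may apply (2.5) to $\gamma_m(i)=g_m(X_i)$ along each path of the enlarged chain. Given $X_y$, the argument of $\Phi$ has conditional mean $F_{N-y}(X_y)$. Integrate over paths with the initial measure $\hat\mu$. Jensen's inequality, invariance and Lemma 2.1(3) yield

$$\sum_{l=1}^N\sum_{x\in S}\Phi(F_l(x))\mu(x)\le\Gamma N\sum_m\|g_m\|_1\le\Gamma N\|f\|_1.$$

Therefore $\liminf_l\sum_{x\in S}\Phi(F_l(x))\mu(x)\le\Gamma\|f\|_1$. The double series $\sum_{j,m}K_{m+j}P^jg_m$ converges absolutely in $L^1(\mu;Y)$, and hence at each point of $S$. By (2.2), its sum on $B^*$ is $\mathbb N_Kf$. Fatou's lemma gives the upper bound.

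(4) Conversely, fix a schedule and $0<\eta<1$. To each $i\in I$ with $m_i\ge1$, attach a branch of new states $(i,1),\dots,(i,m_i)$. On the union of $\mathbb Z$ and the branches, let the only transitions be

$$P(y,y+1)=1-\eta,\qquad P(i,(i,1))=\eta,\qquad P((i,l),(i,l+1))=1\quad(l<m_i).$$

The measure equal to $1$ on $\mathbb Z$ and to $\eta$ on the branches is excessive. For $i\in I$, put $f(i)=\varepsilon_i$ if $m_i=0$, and $f(i,m_i)=\varepsilon_i/\eta$ otherwise. Let $f=0$ elsewhere, so that $\|f\|_1=|I|$.

Let $u=0$ on $\mathbb Z$ and $u=1/\eta$ on the branches. Then $|f|-1+Pu\le u$, so $d_k\le u$ for all $k$ and $\mathbb Z\subset B^*$. For $y\in\mathbb Z$,

$$\mathbb N_Kf(y)=\sum_{i\in I,\ i\ge y}(1-\eta)^{i-y}\varepsilon_iK_{t_i-y}.$$

This tends to $G_\sigma(y)$ as $\eta\to0$, and Fatou's lemma gives the lower bound. ∎

We now leave the stopping region and allow a general state space. A *sub-Markov operator* on a $\sigma$-finite measure space means a positive linear operator on $L^1(\mu)$ which increases neither the $L^1$ norm nor the $L^\infty$ norm. Every chain gives one. Define

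$$\kappa(K)=\sup\Big\{\frac1{|I|}\sum_{y\in D}\|G_\sigma(y)\|;\ \sigma\text{ a schedule},\ D\subset\mathbb Z,\ |D|\le|I|\Big\}. \tag{2.6}$$

COROLLARY 2.4. *For every sub-Markov operator, every real $f\in L^1(\mu)$ and every $\alpha>0$,*

$$\mu\{\|\mathbb N_Kf\|>\alpha\}\le\frac{4\kappa(K)}{\alpha}\|f\|_1. \tag{2.7}$$

PROOF. We may assume $K\ne0$, so that $0<\kappa=\kappa(K)<\infty$. By (2.6), the set $\{y;\|G_\sigma(y)\|>\kappa\}$ has fewer than $|I|$ points, and the sum of $\|G_\sigma\|$ over it is at most $\kappa|I|$. Hence the right side of (2.4) is at most $\kappa$ for $\Phi(z)=(\|z\|-\kappa)^+$.

For a chain, take $\lambda=\alpha/(2\kappa)$. Where $\|\mathbb N_Kf\|>\alpha$, we have $\Phi(\mathbb N_Kf/\lambda)>\kappa$. By Theorem 2.3, the part of this set in $B^*$ has measure at most $\|f\|_1/\lambda$. Adding $\mu(C^*)\le\|f\|_1/\lambda$ gives (2.7).

For a general $P$, take finitely many disjoint sets of positive finite measure. Let $\Pi$ replace a function by its mean on each set and by zero elsewhere. On the range of $\Pi$, the operator $\Pi P$ is a finite chain, with entries $\mu(a)^{-1}\int_aP\mathbf 1_b\,d\mu$ and excessive measure $\mu(a)$.

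By approximation with simple functions, choose such operators $\Pi_l$ with $\Pi_lP^nf\to P^nf$ in $L^1$ for every $n$. Induction gives $(\Pi_lP)^n\Pi_lf\to P^nf$. So the potentials of these finite chains converge to $\mathbb N_Kf$ in $L^1(\mu;Y)$. Inequality (2.7) passes to the limit along an a.e. convergent subsequence. ∎

## 3. SINGULAR POTENTIALS UNDER HÖRMANDER'S CONDITION

It remains to estimate $\kappa(K)$, in which no chain appears. For a function $w$ on $\mathbb Z$, write

$$Tw(y)=w(y+1),\qquad K(T)w=\sum_nK_nT^nw,\qquad \mathcal Mw=\sup_nA_n(T)|w|,$$

where $A_n(T)=n^{-1}\sum_{l<n}T^l$. Hereafter, $c$ denotes an absolute constant which may vary, and $p'=p/(p-1)$.

ASSUMPTION 3.1.

(1) *For some $1<p<\infty$ and all real finitely supported $w$,*

$$\|K(T)w\|_{\ell^p(\mathbb Z;Y)}\le M\|w\|_p. \tag{3.1}$$

(2) *For every $m\ge1$,*

$$\sum_{n\ge m}\|K_{n+m}-K_n\|\le H. \tag{3.2}$$

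Given a schedule, spread each point over its delay. Put $a_i=(m_i+1)^{-1}\mathbf 1_{[i,t_i]}$ and $a=\sum_{i\in I}\varepsilon_ia_i$. Then

$$G_\sigma=K(T)a+\sum_{i\in I}\varepsilon_ie_i,\qquad e_i(y)=K_{t_i-y}\mathbf 1_{\{y\le i\}}-K(T)a_i(y). \tag{3.3}$$

The error $e_i(y)$ is zero if $m_i=0$ or $y>t_i$. For $m_i\ge1$, we call $y$ *near* to $i$ if $i-m_i<y\le i+m_i$, and *far* from $i$ if $y\le i-m_i$.

LEMMA 3.1. *Under Assumption 3.1(1), if $|D|\le|I|$, then*

$$\sum_{y\in D}\|K(T)a(y)\|\le pM|I|. \tag{3.4}$$

PROOF. The Hardy–Littlewood inequality [18] states that $\|\mathcal Mw\|_{p'}\le p\|w\|_{p'}$. Thus

$$\Big|\sum_ya(y)w(y)\Big|\le\sum_{i\in I}\mathcal Mw(i)\le p|I|^{1/p}\|w\|_{p'},$$

so $\|a\|_p\le p|I|^{1/p}$. Apply (3.1) and Hölder's inequality on $D$. ∎

THEOREM 3.2. *Under Assumption 3.1, $\kappa(K)\le(p+2)M+2H$. Consequently, (1.5) holds for every sub-Markov operator, every real $f\in L^1(\mu)$ and every $\alpha>0$.*

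PROOF. By (3.3), Lemma 3.1 and Corollary 2.4, it suffices to prove

$$\sum_y\|e_i(y)\|\le2M+2H. \tag{3.5}$$

Let $m=m_i\ge1$. At a far point,

$$e_i(y)=\frac1{m+1}\sum_{l=0}^m\big(K_{t_i-y}-K_{t_i-y-l}\big),\qquad t_i-y-l\ge m\ge l.$$

By (3.2), the far points contribute at most $H$.

There are $2m$ near points, and $\|a_i\|_p=(m+1)^{-1/p'}$. By (3.1) and Hölder's inequality, the term $K(T)a_i$ contributes at most $2M$ on them. The other term contributes

$$\sum_{n=m}^{2m-1}\|K_n\|\le\sum_{n=m}^{2m-1}\sum_{j\ge0}\|K_{n+jm}-K_{n+(j+1)m}\|\le H,$$

since $K_n\to0$. This proves (3.5). ∎

Since $Y$ is arbitrary, maximal truncations are included. For example, the next result applies to a constant multiple of $b_n=n^{-1-\mathrm is}$, where $s\ne0$ is real.

COROLLARY 3.3. *Let complex numbers $b_n$, $n\ge1$, satisfy*

$$|b_n|\le\frac1n,\qquad|b_{n+1}-b_n|\le\frac1{n^2},\qquad\Big|\sum_{l=1}^nb_l\Big|\le1.$$

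*For every sub-Markov operator and real $f\in L^1(\mu)$,*

$$\mu\Big\{\sup_N\Big|\sum_{n=1}^Nb_nP^nf\Big|>\alpha\Big\}\le\frac c\alpha\|f\|_1. \tag{3.6}$$

PROOF. Put $b_n^N=b_n\min\{1,(2-n/N)^+\}$ for $n\ge1$, and $b_n^N=0$ for $n\le0$. For $n\geq1$ we have $|b^N_{n+1}-b^N_n|\le3/n^2$. By summation by parts, the partial sums of $b^N$ are bounded by $1$. Fix $J$ and take $K_n=(b_n^N)_{N\le J}$ with the maximum norm. Then (3.2) holds with $H=6$.

The Fourier series $\sum_nb_n^Je^{\mathrm in\theta}$ is bounded by $c$. Indeed, for $n<1/|\theta|$ replace the exponential by $1$, with total error at most $1$, and sum the remaining terms by parts. Thus $b^J(T)$ has norm at most $c$ on $\ell^2$. For $N\le J$ and $n\ge0$,

$$\Big|b_n^J-b_n^N-\frac1N\sum_{l=0}^{N-1}b^J_{n-l}\Big|\le\frac{cN}{(N+n)^2}.$$

For $n<2N$ this follows from the bounds on sizes and partial sums, and for $n\ge2N$ from the bound on differences. The majorant decreases in $n$ and has bounded sum, so

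$$\max_{N\le J}|b^N(T)w|\le|b^J(T)w|+\mathcal M(b^J(T)w)+c\,\mathcal Mw.$$

Hence (3.1) holds with $p=2$ and $M=c$. Apply Theorem 3.2 and let $J\to\infty$. Finally, $\sum_nb_n^NP^nf$ differs from the sum in (3.6) by at most $2A_{2N}|f|$, which is controlled by (1.4). ∎

The following chains show that such results are not formal consequences of their versions for the shift.

EXAMPLE 3.4.

(1) Let $K_n=1/(N-n)$ for $0\le n\le2N$, $n\ne N$, and $K_n=0$ otherwise. Then $K(T)$ is a translate of a truncated Hilbert transform, so its weak type constant is bounded in $N$ [8]. On $S=\{1,\dots,N\}$, take

$$\mu(x)=\frac1x,\qquad P(x,x+1)=\frac x{x+1}\quad(x<N),\qquad f=N\mathbf 1_{\{N\}}.$$

Here $\|f\|_1=1$ and $\mathbb N_Kf=1$ everywhere, while $\mu(S)\ge\log N$.

(2) The weights must be one-sided. On $\{0,\dots,N\}$, let the chain move around the cycle $0\to1\to\cdots\to N\to0$, except that it stays at $0$ with probability $1-\eta$. An invariant measure is $\mu(0)=1$ and $\mu(x)=\eta$ for $x\ge1$. Let $P^*$ be the reversed chain and $f=\eta^{-1}\mathbf 1_{\{1\}}$. Then $\|f\|_1=1$, but

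$$\sum_{n=1}^{N-1}\frac{P^nf(0)-P^{*n}f(0)}n=\sum_{n=1}^{N-1}\frac{(1-\eta)^{n-1}}n$$

is unbounded in $N$ and $\eta$. So the two-sided ergodic Hilbert transform has no weak type bound uniform over chains.

## 4. OSCILLATION OF THE LOOK AHEAD AVERAGES

When $f=P\varphi-\varphi$, the average $A_nf=(P^n\varphi-\varphi)/n$ is the gain per period from continuing exactly $n$ periods. We estimate its fluctuation in $n$. For a real sequence $\xi$, let

$$V(\xi)=\sup_{n_1<n_2<\cdots}\Big(\sum_l|\xi_{n_{l+1}}-\xi_{n_l}|^2\Big)^{1/2}.$$

If $TV(\xi)$ denotes the total variation, then

$$V(\xi)\le TV(\xi),\qquad V(\xi)^2\le2\sup_n|\xi_n|\cdot TV(\xi). \tag{4.1}$$

ASSUMPTION 4.1.

(1) *$\rho$ is a seminorm on $\mathbb R^J$ with $\rho\le V$.*

(2) *For all real finitely supported $w$ on $\mathbb Z$,*

$$\big\|\rho\big((A_n(T)w)_{n\le J}\big)\big\|_2\le M\|w\|_2.$$

THEOREM 4.1. *Under Assumption 4.1, for every sub-Markov operator and real $f\in L^1(\mu)$,*

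$$\mu\big\{\rho\big((A_nf)_{n\le J}\big)>\alpha\big\}\le\frac{8M+124}{\alpha}\|f\|_1. \tag{4.2}$$

PROOF. Let $Y$ be $\mathbb R^J$ modulo the null space of $\rho$, and let $K_l=(n^{-1}\mathbf 1_{\{l<n\}})_{n\le J}$. By Corollary 2.4, it suffices to show $\kappa(K)\le2M+31$. In (3.3), the term $K(T)a$ contributes at most $2M$ by Lemma 3.1. The error $e_i(y)$ is the restriction to $n\le J$ of the sequence

$$e_i(y,n)=\frac1n\mathbf 1_{\{y\le i,\ t_i<y+n\}}-A_n(T)a_i(y),\qquad n\ge1. \tag{4.3}$$

(1) Each of the two terms in (4.3) lies between $0$ and $1/(m_i+1)$. As a sequence in $n$, each is first nondecreasing and then nonincreasing. Hence $\rho(e_i(y))\le4/(m_i+1)$. There are $2m_i$ near points, so the near errors contribute at most $8$ to $\kappa(K)$.

(2) Let $y$ be far from $i$. Then $e_i(y,n)=0$ unless $i<y+n\le t_i$. On this range it is monotone in $n$ and has absolute value at most $1/(i-y)$. Its total variation is therefore at most $2/(i-y)$.

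For $0\le k\le j$, let $I_{jk}(y)$ be the set of $i\in I$ from which $y$ is far and for which

$$2^k\le m_i<2^{k+1},\qquad 2^j\le i-y<2^{j+1}.$$

These sets cover all far pairs. Put $\beta_{jk}(y)=\sum_{i\in I_{jk}(y)}\varepsilon_ie_i(y,\cdot)$. For a fixed $n$, a nonzero term requires $y+n-2^{k+1}<i<y+n$. Thus

$$\sup_n|\beta_{jk}(y,n)|\le2^{k+1-j},\qquad TV(\beta_{jk}(y))\le2^{1-j}|I_{jk}(y)|.$$

By (4.1),

$$V(\beta_{jk}(y))^2\le8\cdot2^{k-2j}|I_{jk}(y)|. \tag{4.4}$$

(3) Put $\beta_j=\sum_{k\le j}\beta_{jk}$ and $\beta=\sum_j\beta_j$. The sequence $\beta_j(y)$ vanishes unless $2^j<n<2^{j+2}$. So each increment of $\beta(y)$ involves at most four values of $j$. Since $\sum_{k\le j}2^{(k-j)/2}<4$, the Schwarz inequality gives

$$V(\beta(y))^2\le4\sum_jV(\beta_j(y))^2\le16\sum_j\sum_{k\le j}2^{(j-k)/2}V(\beta_{jk}(y))^2.$$

Each $i$ belongs to at most one class $k$ and, for a given $j$, to $I_{jk}(y)$ for at most $2^j$ values of $y$. Summing over $y$ and using (4.4), we obtain

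$$\sum_yV(\beta(y))^2\le128\,|I|\sum_{l\ge0}2^{-l/2}\le512\,|I|.$$

If $|D|\le|I|$, it follows that $\sum_{y\in D}V(\beta(y))\le23|I|$. The three contributions add up to $2M+31$. ∎

For positive integers $n_1<n_2<\cdots$, define the oscillation

$$Of=\Big(\sum_l\max_{n_l\le n\le n_{l+1}}|A_nf-A_{n_l}f|^2\Big)^{1/2}. \tag{4.5}$$

It dominates the square function $(\sum_l|A_{n_{l+1}}f-A_{n_l}f|^2)^{1/2}$.

COROLLARY 4.2. *For every sub-Markov operator, every increasing sequence $\{n_l\}$ and real $f\in L^1(\mu)$,*

$$\mu\{Of>\alpha\}\le\frac c\alpha\|f\|_1. \tag{4.6}$$

PROOF. Jones, Kaufman, Rosenblatt and Wierdl [10] proved that, for the shift, $O$ is bounded on $\ell^2$ with a constant independent of $\{n_l\}$. So each finite partial sum in (4.5) defines a seminorm satisfying Assumption 4.1 with $M=c$. Apply Theorem 4.1 and monotone convergence. ∎

For measure preserving transformations, (4.6) is a theorem of [10].

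REMARK. The estimates apply to Dynkin's game without closedness. Let $\varphi\le\psi$ be bounded rewards on a chain, and let $v=\max\{\varphi,\min\{\psi,Pv\}\}$. We have $v=\varphi$ where $v>Pv$, and $v=\psi$ where $v<Pv$. This gives the Lewy–Stampacchia inequality

$$-(\psi-P\psi)^-\le v-Pv\le(\varphi-P\varphi)^+.$$

Thus one may take $f=Pv-v$ whenever the two outer functions are integrable.

## 5. EXTENSION OF THE BOUND TO CONTINUOUS TIME

The constants above do not depend on the length of a period, so we may let this length tend to zero.

ASSUMPTION 5.1. *$\{P_t;\ t\ge0\}$ is a semigroup of sub-Markov operators which is strongly continuous on $L^1(\mu)$.*

THEOREM 5.1. *Let $K\in L^1((0,\infty);Y)$. Suppose that $w\mapsto\int_0^\infty K(t)w(\cdot+t)\,dt$ has norm at most $M$ from $L^p(\mathbb R)$ to $L^p(\mathbb R;Y)$ for some $1<p<\infty$, and that*

$$\int_s^\infty\|K(t+s)-K(t)\|\,dt\le H,\qquad s>0. \tag{5.1}$$

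*Under Assumption 5.1, for real $f\in L^1(\mu)$,*

$$\mu\Big\{\Big\|\int_0^\infty K(t)P_tf\,dt\Big\|>\alpha\Big\}\le\frac{4(p+6)M+8H}{\alpha}\|f\|_1. \tag{5.2}$$

PROOF. For $\delta>0$, put

$$K_n^\delta=\int_0^\infty K(t)\Big(1-\Big|\frac t\delta-n\Big|\Big)^+dt,\qquad n\ge0.$$

Given $w$ on $\mathbb Z$, let $\tilde w(s)=w(\lfloor s/\delta\rfloor)$. Then $K^\delta(T)w(y)$ is the mean of $\int K(t)\tilde w(s+t)\,dt$ over $y\delta\le s<(y+1)\delta$. Hence $K^\delta$ satisfies (3.1) with the same $M$, and in particular $\|K_n^\delta\|\le M$.

In (3.2), the term $n=m$ is at most $2M$. The other terms add up to at most $H$, by (5.1) with $s=m\delta$. So Theorem 3.2, applied to $P_\delta$, gives the bound (5.2) for $\sum_nK_n^\delta P_{n\delta}f$. By strong continuity and dominated convergence, this sum tends to $\int K(t)P_tf\,dt$ in $L^1(\mu;Y)$ as $\delta\to0$. ∎

The semigroup extends to a strongly continuous contraction semigroup on $L^2(\mu)$; denote its generator by $-L$. Let $Y$ now be a separable complex Hilbert space. Let $q$ be a holomorphic $Y$-valued function on $\operatorname{Re}z>0$ satisfying Mihlin's condition

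$$\|q\|_*=\sup_{\operatorname{Re}z>0}\big(\|q(z)\|+\|zq'(z)\|\big)<\infty. \tag{5.3}$$

Then $q$ extends continuously to the nonzero points of the imaginary axis, and we set $q(0)=0$.

By Sz.-Nagy's theorem [19], $P_tf=RU_tf$ for $t\ge0$. Here $U_t=\int e^{-\mathrm it\xi}\,d\mathcal E(\xi)$ is a unitary group on a larger Hilbert space, and $R$ is the orthogonal projection onto $L^2(\mu)$. Define, coordinatewise in $Y$,

$$q(L)f=R\int q(\mathrm i\xi)\,d\mathcal E(\xi)f. \tag{5.4}$$

If $q$ is the Laplace transform of an integrable $K$ with integral zero, this equals $\int K(t)P_tf\,dt$. The approximation (5.6) below shows that, for self-adjoint $L$, it agrees with the spectral calculus.

THEOREM 5.2. *Under Assumption 5.1 and condition (5.3), for real $f\in L^1(\mu)\cap L^2(\mu)$,*

$$\mu\{\|q(L)f\|>\alpha\}\le\frac{c\,\|q\|_*}{\alpha}\|f\|_1. \tag{5.5}$$

PROOF. Let $\|q\|_*=1$. For $\delta>0$, put

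$$q_\delta(z)=q(z+\delta)\,\frac{z}{(z+\delta)(1+\delta z)}. \tag{5.6}$$

This function is holomorphic near the closed half-plane and is $O(1/|z|)$ there, and $\|q_\delta\|_*\le3$. By the Paley–Wiener theorem, it is the Laplace transform of some $K\in L^2((0,\infty);Y)$. Its derivative is square integrable on the imaginary axis, so $tK(t)$ is in $L^2$ and $K$ is integrable. Plancherel's theorem gives $M\le3$ in Theorem 5.1 with $p=2$.

Condition (5.1) follows by Hörmander's argument [20], which we recall. Use a smooth dyadic partition of the frequency variable to write $K=\sum_{j\in\mathbb Z}K^j$ in $L^2$, where $K^j$ has frequencies $2^{j-1}\le|\xi|\le2^{j+1}$. By Plancherel's theorem,

$$\|tK^j\|_2\le c2^{-j/2},\qquad\|(K^j)'\|_2\le c2^{3j/2},\qquad\|t(K^j)'\|_2\le c2^{j/2}.$$

The Schwarz inequality gives $\int_s^\infty\|K^j\|\,dt\le c(2^js)^{-1/2}$ and $\|(K^j)'\|_1\le c2^j$. Hence the integral in (5.1) is at most

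$$c\sum_j\min\{(2^js)^{-1/2},\,2^js\}\le c.$$

Theorem 5.1 now proves (5.5) for $q_\delta$, uniformly in $\delta$. As $\delta\to0$, we have $q_\delta(\mathrm i\xi)\to q(\mathrm i\xi)$ boundedly for every real $\xi$. By (5.4), $q_\delta(L)f\to q(L)f$ in $L^2(\mu;Y)$, and the inequality passes to the limit. ∎

Let $Q_s=e^{-s\sqrt L}$ be the subordinated Poisson semigroup. Its Littlewood–Paley–Stein square function is

$$\mathcal Gf=\Big(\int_0^\infty\Big|s\frac{\partial}{\partial s}Q_sf\Big|^2\frac{ds}s\Big)^{1/2}. \tag{5.7}$$

COROLLARY 5.3. *Under Assumption 5.1, the following hold for real $f\in L^1(\mu)\cap L^2(\mu)$.*

(1) *If $q$ is bounded and holomorphic on $|\arg z|<\theta$, where $\pi/2<\theta<\pi$, then*

$$\mu\{\|q(L)f\|>\alpha\}\le\frac{c_\theta\sup\|q\|}{\alpha}\|f\|_1,$$

*with $c_\theta$ depending only on $\theta$.*

(2) *For real $s$, with $L^{\mathrm is}$ taken as zero on the null space of $L$,*

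$$\mu\{|L^{\mathrm is}f|>\alpha\}\le\frac{c\,(1+|s|)e^{\pi|s|/2}}{\alpha}\|f\|_1.$$

(3) *The Poisson square function satisfies*

$$\mu\{\mathcal Gf>\alpha\}\le\frac c\alpha\|f\|_1.$$

PROOF.

(1) Cauchy's estimate gives $\|q\|_*\le c_\theta\sup\|q\|$.

(2) For $q(z)=z^{\mathrm is}$, we have $\|q\|_*\le(1+|s|)e^{\pi|s|/2}$.

(3) Take $Y=L^2((0,\infty),ds/s)$ and $q(z)(s)=s\sqrt z\,e^{-s\sqrt z}$. This is holomorphic on $|\arg z|<3\pi/4$, and

$$\|q(z)\|^2=\frac{|z|}{4(\operatorname{Re}\sqrt z)^2}$$

is bounded there. Differentiating the subordination formula

$$Q_s=\int_0^\infty\frac{s}{2\sqrt\pi}\,t^{-3/2}e^{-s^2/(4t)}P_t\,dt$$

and using (5.4), we obtain $q(L)f(s)=-s\,\partial_sQ_sf$. Thus $\|q(L)f\|=\mathcal Gf$, and (1) applies. ∎

The constant in Theorem 2.3 is exact, but we do not claim that $\kappa(K)$ is comparable to the best weak type constant for every $K$. Also, the square function formed with $P_t$ in place of $Q_s$ does not satisfy (5.3) and is not covered.
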